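# The Price of Not Knowing the Placement Error in a Boundary Search

Claude

*Autonomous unpublished manuscript*

**Abstract:** In Willman's search problem, a point just below an uncertain boundary is sought at unit cost per step. The gain is linear with slope $k$, the prior has width $s_0$, and each step misses its aim by an unobserved rectangular error of known width $T$. The cost of not knowing $T$ is determined here. The regret of a single policy is compared with the least regret attainable when $T$ is known, in the worst case over $0\le T<s_0$. As $n=ks_0\to\infty$, the best possible ratio is

$$\frac32-\frac32\,\frac{\log_2\log_2 n}{\log_2 n}+O\!\left(\frac1{\log_2 n}\right).$$

The lower bound holds for all policies, including randomized ones. It is matched by an explicit policy which bisects, confirms its result, and then samples repeatedly.

## INTRODUCTION

Willman (1) studied a search for a point close to a boundary but not past it, a problem related to that of Derman and Ignall (2). He showed that bisection is nearly optimal when the placement errors are small; for $T=0$ its expected return is within 0.0862 of the optimum. The points at which his bisection policy aims do not depend on $T$, which enters only through the stopping rule. It is therefore natural to ask whether the results survive when $T$ is not known.

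It is shown here that they do not. A policy whose regret is within a fixed factor of optimal for wide errors must have about 3/2 times the optimal regret for narrow ones. Conversely, one policy attains this factor for all widths at once. The obstacle is that answers obtained under wide errors resemble coin tosses, and every sequence of coin tosses is a consistent record of an error-free bisection.

The closest other work known to the author is that of Ramdas, Póczos, Singh, and Wasserman (3). They estimate a threshold from queries with rectangular errors, but with a known width and a fixed number of queries. In noisy binary search (4, 5) the objective is to identify a location, and no gain comes from the unobserved points actually reached. Willman's report also has a sequel (6), whose text was not available for comparison.

Several ideas are borrowed. That good performance at one parameter value can force a loss at another is familiar from adaptive estimation (7, 8). A confirmation phase is used in feedback coding by Yamamoto and Itoh (9). The logarithmic charge for waiting times follows Elias (10), and the integration over a nearly fair coin is as in Krichevsky and Trofimov (11). The proofs below are self-contained.

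## A SEARCH PROBLEM WITH UNKNOWN WIDTH

The unit of length is chosen so that $k=1$. Thus $n$ and $T$ stand for Willman's $ks_0$ and $kT$, with $n\ge2$ and $0\le T<n$. All logarithms written $\log$ have base 2. The letters $c$ and $C$ denote positive absolute constants whose values may change.

At epoch $i=0,1,\dots$ the searcher either stops or chooses an *aim* $m_i\in\mathbb R$. The point reached is $y_i=m_i+\xi_i$, where the $\xi_i$ are independent and uniform on $[-T/2,T/2]$. The searcher learns only the answer $z_i$, which is $+1$ (a *success*) if $y_i\le b$ and $-1$ (a *failure*) otherwise.

The boundary $b$ is independent of the errors and has Willman's trapezoidal prior. That is, $b$ is the sum of independent variables uniform on $[0,n]$ and on $[-T/2,T/2]$. Only the following properties of this prior are used:

- Its density is at most $1/n$, is at least $1/(2n)$ on $[0,n]$, and vanishes outside $[-T/2,n+T/2]$.
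- The probability $q_T=P_T(b\ge0)=1-T/(8n)$ is at least $7/8$.
- If $n/\delta$ is a positive integer, then $b$ is uniform modulo $\delta$.

Let $\lambda_i$ be the largest of $0$ and the successful points $y_j$ with $j<i$. A search which stops at epoch $N$ has return $J=\lambda_N-N$ and leaves a *gap* $\Gamma=b^+-\lambda_N\ge0$, where $b^+=\max\{b,0\}$.

A policy may use $n$, the previous aims and answers, and independent randomization. It is not told $T$. No restriction is placed on the spacing of its aims.

**Definition.** The *regret* of a policy $\pi$, the optimal regret, and the price of not knowing $T$ are

$$R_T(\pi)=E_T(\Gamma+N)=E_Tb^+-E_TJ,\qquad R_T^*=\inf_\pi R_T(\pi),\qquad \rho(n)=\inf_\pi\sup_{0\le T<n}\frac{R_T(\pi)}{R_T^*}.$$

The regret is infinite if $E_TN=\infty$. The infimum defining $R_T^*$ is taken separately for each $T$, so $E_Tb^+-R_T^*$ is the optimal return when $T$ is known.

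## A TREE FORMULATION

Once its randomization is fixed, a policy is a binary tree. Each internal node carries an aim, the branches correspond to the answers, and the search stops at a leaf. Counting nodes bounds the time needed to come near the boundary.

**LEMMA 1.** *Let $r>0$ and $r\ge T/2$, and suppose $E_TN<\infty$. Let $\tau$ be the first epoch $i<N$ with $|m_i-b|\le r$, or $N$ if there is none. Then*

$$E_T(\tau+\Gamma/r)\ge\log(n/r)-7 .$$

*Proof.* Fix the randomization. Let $S_j$ consist of $0$ and all aims at depth at most $j$, so that $|S_j|\le2^{j+1}$. Put

$$Z=\min_{j\ge0}\{j+\operatorname{dist}(b,S_j)/r\}.$$

If $\tau<N$, then $\operatorname{dist}(b,S_\tau)\le r$. If $\tau=N$, then $\operatorname{dist}(b,S_\tau)\le\Gamma+T/2$, because $\lambda_N$ is either $0$ or a successful point. In both cases $Z\le\tau+\Gamma/r+1$.

Let $K=\log(n/r)$, $u\ge0$, and $a_j=K-u-j$. The density bound gives

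$$P(Z<K-u)\le\sum_{j:a_j>0}2^{j+1}\frac{2ra_j}{n}=4\cdot2^{-u}\sum_{j:a_j>0}a_j2^{-a_j}\le16\cdot2^{-u}.$$

Hence $E(K-Z)^+\le4+\log e<6$. $\square$

## THE VALUE FOR KNOWN WIDTH

The following estimate provides the standard of comparison.

**LEMMA 2.** $R_T^*\ge\log\dfrac n{1+T}+q_T\sqrt{2T}-C.$

*Proof.* For $T\le2$, use Lemma 1 with $r=1$. For $T>2$, take a policy of finite regret and put

$$a=\sqrt{2T}\le T,\qquad r=3T/2,\qquad \phi_i=\min\{b^+-\lambda_i,\ a\}.$$

Step $i$ decreases $\phi$ only if $0\le b-y_i<a$, and then by at most $a-(b-y_i)$. Given $b$ and the entire past, the expected decrease is therefore at most $a^2/(2T)=1$. Steps before $\tau$ cause no decrease, since they have $|b-y_i|>T$. Thus

$$E(N-\tau+\phi_N)\ge E\phi_0\ge a(q_T-a/n)\ge aq_T-2 .$$

Also $\Gamma-\phi_N=(\Gamma-a)^+\ge\Gamma/r-1$. Adding gives $R_T(\pi)\ge E(\tau+\Gamma/r)+aq_T-3$, and Lemma 1 applies. $\square$

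## A LOWER BOUND

The first step is to show that any record which occurs under narrow errors can also occur under wide errors and leave a large gap. For a leaf $v$ of a deterministic policy, let

$$W_v=E_T[\Gamma;\ \text{the search stops at }v].$$

**LEMMA 3.** *Let $T\ge64$, let $x\in[1,n-1]$, and let $M\ge1$ be an integer. Suppose that, on the path to $v$, $z_i(x-m_i)\ge-2$ for all $i$, and $z_i(x-m_i)\ge T-2$ for all but at most $M$ exceptional $i$. Then, with $\theta=\min\{1,\ x/T,\ (n-x)/T\}$,*

$$nW_v\ge c\,\theta^2T^2M^{-3/2}\,2^{-M}e^{-8M/T}.$$

*Proof.* Put $\gamma=\theta T/(16M)$. Consider the boundaries $b=x+t$ for which

$$|t|\le\frac{\theta T}{16\sqrt M}\qquad\text{and}\qquad t\sum_{i\text{ exceptional}}z_i\ge0 .$$

They fill an interval of length at least $\theta T/(16\sqrt M)$, contained in $[\gamma,n]$.

For such a $b$, require that $m_i+\xi_i\le b-\gamma$ when $z_i=1$, and that $m_i+\xi_i>b$ when $z_i=-1$. These requirements are independent. Together they imply that the search stops at $v$ with $\Gamma\ge\gamma$. Requirement $i$ has probability at least

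$$\min\left\{1,\ \frac12+\frac{z_i(b-m_i)-\gamma}{T}\right\}.$$

This equals 1 if $i$ is not exceptional. Otherwise it is at least $(1+u_i)/2$, where

$$u_i=2z_it/T-\nu,\qquad \nu=2(\gamma+2)/T .$$

Here $|u_i|\le1/2$ and $u_i^2\le8t^2/T^2+\nu$. Using $\ln(1+u)\ge u-u^2$ and the choice of the sign of $t$,

$$\sum_{i\text{ exceptional}}\ln(1+u_i)\ge-2M\nu-8Mt^2/T^2\ge-1-8M/T .$$

All the requirements therefore hold with probability at least $2^{-M}e^{-1-8M/T}$. Multiply this by $\gamma$, by the length of the interval, and by the density bound $1/(2n)$. $\square$

**THEOREM 1.** *Let $0\le T_0\le1$, $2\le T<n$, and $0\le\Delta\le\log T$. Every policy with $R_{T_0}(\pi)\le\log n+\Delta$ satisfies*

$$R_T(\pi)\ge\log\frac nT+c\,\frac{T\,2^{-\Delta}}{(\log T)^{3/2}}-C .$$

*Proof.* Assume $R_T(\pi)<\infty$. Lemma 1 with $r=T$ gives

$$R_T(\pi)\ge\log(n/T)-7+\tfrac12E_T\Gamma .$$

This settles the case $T<64$. For $T\ge64$ it remains to bound $E_T\Gamma$ from below.

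Run the policy with width $T_0$. In the rest of the proof, $E$ and $P$ without a subscript refer to this run. Let $v$ be the leaf reached, define $\tau$ with $r=T$, and put $M=N-\tau+1$. Let $x$ be the point of $[1,n-1]$ nearest to $b$.

In this run $|x-b|\le3/2$ and $z_i(b-m_i)\ge-1/2$ for all $i$, while $z_i(b-m_i)>T$ for $i<\tau$. Hence Lemma 3 applies to $v$, $x$, and $M$.

Let $P_v$ be the probability of stopping at $v$ under $T_0$. For a randomized policy, both $P_v$ and $W_v$ are taken conditionally on the randomization. Summing over the leaves with $P_v>0$ gives $E_T\Gamma\ge E(W_v/P_v)$. Jensen's inequality and Lemma 3 now yield

$$\log E_T\Gamma\ge2\log T+2E\log\theta-\Big(1+\frac{12}T\Big)EM-\frac32\log EM-\log E(nP_v)-C. \tag{A}$$

Three estimates complete the proof.

First, $\theta\ge1/T$, and for $1/T\le u<1$,

$$P(\theta\le u)\le2(uT+1/2)/n\le3u.$$

Hence $E\log\theta\ge-C$.

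Second, let $l_v$ be the largest of $0$ and the successful aims on the path to $v$. Then $|b-l_v|\le\Gamma+1$. A measure of mass $P_v$ with density at most $1/n$ has first absolute moment at least $nP_v^2/4$ about any point. Summing over the leaves gives $E(nP_v)\le4(E\Gamma+1)$, and so

$$\log E(nP_v)\le\tfrac12E\Gamma+3 .$$

Third, Lemma 1 at width $T_0$, together with the hypothesis, gives

$$EM\le EN+\frac{E\Gamma}T-\log\frac nT+8\le\log T+\Delta+8-\tfrac12E\Gamma .$$

It follows that $EM\le2\log T+8$ and that $EM+\log E(nP_v)\le\log T+\Delta+11$. Substitution in (A) gives

$$\log E_T\Gamma\ge\log T-\Delta-\tfrac32\log\log T-C.\qquad\square$$

**COROLLARY 1.** *Let $2\le T<n$ and $Y\ge\sqrt T$. If $R_T(\pi)\le\log n+Y$, then for every $T_0\in[0,1]$,*

$$R_{T_0}(\pi)\ge\log n+\log(T/Y)-\tfrac32\log\log T-C .$$

*Proof.* Put $\Delta=(R_{T_0}(\pi)-\log n)^+$. If $\Delta>\log T$, the assertion is immediate. Otherwise Theorem 1 gives

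$$T2^{-\Delta}(\log T)^{-3/2}\le C(Y+\log T+1)\le CY.$$

Solve this for $\Delta$. Finally, $R_{T_0}(\pi)\ge\log n+\Delta-7$, by Lemma 1 with $r=1$. $\square$

## A CONFIRMATION POLICY

For $\Delta\ge1$, the policy $\pi_\Delta$ has three stages. None of them uses $T$.

**Stage 1 (bisection).** Bisect $[0,n]$ a total of $d=\lceil\log n\rceil$ times, keeping the upper half after a success and the lower half after a failure. Denote the final interval by $[X,X+\delta]$, where $\delta=n2^{-d}\in(1/2,1]$.

**Stage 2 (confirmation).** Keep two counters $j_-$ and $j_+$, both initially 1, and put

$$\alpha=X-\delta j_-^6,\qquad\beta=X+\delta j_+^6,\qquad w=\beta-\alpha .$$

A *round* consists of one step aimed at $\alpha$ and one aimed at $\beta$. The round is *quiet* if the first succeeds and the second fails. Otherwise it is an *alarm*. A failure at $\alpha$ increases $j_-$ by 1, and a success at $\beta$ increases $j_+$ by 1.

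Keep also a *credit*, initially 0. Each quiet round adds 1 to the credit. The $j$th alarm subtracts

$$j+1+2\log g_j,$$

where $g_j\ge1$ is the number of rounds since the preceding alarm (or the start of the stage), including the current round. The stage ends as soon as the credit is at least $\Delta/2$.

**Stage 3 (sampling).** Let $\mu=(\alpha+\beta)/2$. If $\mu\ge-2w^{9/10}$, take $\lceil\sqrt w\rceil$ steps aimed at $\mu$. In either case, then stop.

The final $w$ and $\mu$ serve as estimates of $T$ and $b$. The test in Stage 3 avoids sampling when the boundary appears to be negative, so that there is nothing to gain.

The point $X$ is either $0$ or a successful aim, and $X+\delta$ is either $n$ or a failed aim. Consequently,

$$b-T/2-1\le X\le b+T/2,\qquad \Gamma\le T+1. \tag{B}$$

**LEMMA 4.** *Let $H=(2T+2)^{1/6}$. Stage 2 terminates after at most $2H$ alarms, and its expected number of steps is at most $\Delta+C(1+T)^{1/3}$. Throughout the stage,*

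$$b-T/2-\omega\le\alpha<\beta\le b+T/2+\omega,\qquad\text{where }\omega=63H^5. \tag{C}$$

*Proof.* A success at $\beta$ requires $\beta\le b+T/2$, which by (B) implies $j_+\le H$. Such a success moves $\beta$ by at most $(j_++1)^6-j_+^6\le63H^5$. The same argument applies to failures at $\alpha$. Since (C) holds initially, it holds throughout, and the number $A$ of alarms is at most $2H$.

The credit increases in every other round, so the stage terminates. The final credit is less than $\Delta/2+1$. Thus the number $Q$ of quiet rounds satisfies

$$0\le Q-\frac\Delta2-\sum_{j=1}^A(j+1+2\log g_j)<1. \tag{D}$$

Condition on $b$ and the history through alarm $j-1$ (through Stage 1 if $j=1$). Until the next alarm, each round has the same alarm probability $p$. If $p=0$, there is no $j$th alarm. If $p>0$, comparison with a geometric waiting time and Jensen's inequality bound the conditional expectation of $1_{\{A\ge j\}}\log g_j$ by $\log(1/p)$.

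For $T=0$, a positive $p$ equals 1. For $T>0$, let $D$ be the distance from the set $\{b-T/2,\ b+T/2\}$ to the lattice $\delta\mathbb Z$. All aims in Stage 2 lie on this lattice, so a positive $p$ is at least $\min\{1,D/T\}$. Since $b$ is uniform modulo $\delta$, $P(D\le u)\le8u$. Therefore

$$E[\log g_j;\ A\ge j]\le\log(1+T)+C.$$

By (D), the expectation of $2(Q+A)$ is at most $\Delta+C(H^2+H\log(2+T))$, which gives the stated bound. $\square$

## WIDTH ESTIMATION

By (C), the estimate $w$ cannot greatly exceed $T$. To control underestimates, it is first shown that bisection seldom ends very near $b$ when the errors are wide.

**LEMMA 5.** *For $T\ge1$ and $u\ge1$, $P_T(|X-b|\le u\mid b)\le Cu/T$. Consequently, for $1\le a\le T^2$,*

$$E_T\big[e^{-a(X-b)^2/T^2}\mid b\big]\le C/\sqrt a .$$

*Proof.* Assume $u\le T/4$, since otherwise the first assertion is trivial. Choose the level of bisection whose intervals have length $\ell\in[u,2u)$. If $|X-b|\le u$, the bisection passes through one of the at most four intervals of this level which meet $[b-u,b+u]$.

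Fix such an interval. For $i\ge1$, the midpoint of its ancestor of length $2^i\ell$ is within $2^i\ell$ of $b$. Either answer at that midpoint has probability at most $1/2+2^i\ell/T$. Let $I$ be the largest integer with $2^I\ell\le T$; the first $I$ ancestors exist because $T<n$. The probability of passing through the interval is at most

$$2^{-I}\prod_{i=1}^I\left(1+2^{i+1}\ell/T\right)\le e^4\,\frac{2\ell}T .$$

This proves the first assertion. The expectation in the second is at most

$$\sum_{j\ge0}e^{-j^2}P_T\big(|X-b|\le(j+1)T/\sqrt a\ \big|\ b\big)\le C/\sqrt a.\qquad\square$$

For large $T$, put

$$\varepsilon=T^{-1/4},\qquad\eta=T^{-1/10},\qquad\Delta'=\min\{\Delta,\log T\}.$$

The final value of $w$ determines which of the following events occurs:

$$F_1=\{w\le\varepsilon T\},\qquad F_2=\{\varepsilon T<w<(1-\eta)T\},\qquad F_3=\{w\ge(1-\eta)T\}.$$

**LEMMA 6.** *If $T$ exceeds a suitable absolute constant, then*

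$$P_T(F_1\mid b)\le C\,2^{-\Delta'}/\sqrt{\Delta'},\qquad P_T(F_2\mid b)\le C/T .$$

*Proof.* Given $b$ and the past, a round is quiet with probability at most

$$\Big(\frac12+\frac{b-\alpha}T\Big)^+\Big(\frac12+\frac{\beta-b}T\Big)^+. \tag{E}$$

For $F_1$, condition also on $X$ and put $t=(X-b)/T$. By (B), $|t|<1/2+\varepsilon$. As long as $w\le\varepsilon T$, the product (E) is at most

$$\kappa=(1/2+\varepsilon)^2-t^2\le(1/2+\varepsilon)^2e^{-2t^2}\le1/2 .$$

Since $w$ never decreases, on $F_1$ this bound is in force in every round.

The sequence $(g_1,\dots,g_A)$ determines which rounds are quiet and when the stage ends. By (D), the probability that a given sequence occurs together with $F_1$ is at most

$$\kappa^Q\le\kappa^{\Delta'/2}\prod_{j=1}^A\frac1{4g_j^2}.$$

Now $\sum_{g\ge1}1/(4g^2)<1/2$. Summing over all sequences, including the empty one, gives

$$P_T(F_1\mid b,X)\le2\kappa^{\Delta'/2}\le2\cdot2^{-\Delta'}(1+2\varepsilon)^{\Delta'}e^{-\Delta't^2}.$$

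The factor $(1+2\varepsilon)^{\Delta'}$ is bounded because $\Delta'\le\log T$. Lemma 5 gives the first assertion.

For $F_2$, note that $w\le2(A+1)^6$, so $F_2$ requires $A\ge T^{1/8}/2$. If the $j$th alarm is the last, at least $j$ quiet rounds must follow it to restore the credit. When $w<(1-\eta)T$, the inequality of arithmetic and geometric means bounds (E) by $(1-\eta/2)^2\le e^{-\eta}$. Hence

$$P_T(F_2\mid b)\le\sum_{T^{1/8}/2\le j\le2H}e^{-\eta j}\le2H\exp(-T^{1/40}/2)\le C/T.\qquad\square$$

## AN UPPER BOUND

**THEOREM 2.** *For all $\Delta\ge1$ and $0\le T<n$,*

$$R_T(\pi_\Delta)\le\log n+\Delta+2q_T\sqrt T+C\left(1+T^{2/5}+\frac{T\,2^{-\Delta}}{\Delta^{3/2}}\right).$$

*Proof.* By Lemma 4, the expected cost of the first two stages is at most $\log n+\Delta+C(1+T)^{1/3}$. It remains to bound the gap and the cost of Stage 3. For bounded $T$, both are bounded by (B) and (C). Assume therefore that $T$ is large, and consider the three events in turn.

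*The event $F_1$.* Stage 3 takes at most $T^{3/8}+1$ steps. Condition on $b$ and on all answers of the first two stages. The points reached in those stages are then independent, and a successful point with aim $m$ is uniform on

$$[\,m-T/2,\ \min\{b,\ m+T/2\}\,].$$

The quiet rounds supply $Q\ge\Delta'/2$ successes with aims $m\ge X-\varepsilon T$. For each of them, this interval has length at most $T$, and by (B) its upper end is at least $b-1-\varepsilon T$. The minimum of $Q$ independent uniform variables on $[0,1]$ has mean $1/(Q+1)$. The conditional mean gap is therefore at most

$$1+\varepsilon T+\frac T{Q+1}\le\frac{CT}{\Delta'} .$$

By Lemma 6,

$$E_T[\Gamma;F_1]\le CT2^{-\Delta'}(\Delta')^{-3/2}\le C\left(1+T2^{-\Delta}\Delta^{-3/2}\right).$$

*The event $F_2$.* The gap and the cost of Stage 3 are both at most $CT$. By Lemma 6, this event contributes at most $C$.

*The event $F_3$.* Since $\omega=O(T^{5/6})$, it follows from (C) that

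$$|\mu-b|\le\omega+\eta T/2\le\eta T,\qquad \eta T\le2w^{9/10}\le3\eta T,$$

and that $K=\lceil\sqrt w\rceil=\sqrt T+O(T^{2/5})$. Thus the sampling is carried out if $b\ge0$ and omitted if $b<-4\eta T$. Its contribution to the expected cost is at most

$$(q_T+4\eta)\big(\sqrt T+CT^{2/5}\big)\le q_T\sqrt T+CT^{2/5}.$$

If $b<0$, the gap is zero. If $b\ge0$, the range of each sampled point contains $[b-T/4,b]$. Given $b$ and the first two stages, the probability that $\Gamma>u$ is then at most $(1-u/T)^K$ for $0\le u\le T/4$. By (B), the conditional mean gap is at most

$$\frac T{K+1}+(T+1)(3/4)^K\le\sqrt T+CT^{2/5}.$$

Hence $E_T[\Gamma;F_3]\le q_T\sqrt T+CT^{2/5}$. Adding the contributions proves the theorem. $\square$

## REMOVAL OF THE KNOWN-WIDTH ASSUMPTION

Put

$$L=\log n,\qquad\Lambda=\tfrac32(L-\log L).$$

Lemma 2 and Theorem 2 with $\Delta=1$ show that $R_{T_0}^*=L+O(1)$ for $0\le T_0\le1$.

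**THEOREM 3.** *The following hold for all sufficiently large $n$.*

*(i) If $B\ge1$ and $R_{n/2}(\pi)\le B\,R_{n/2}^*$, then $R_{T_0}(\pi)\ge\Lambda-\log B-C$ for every $T_0\in[0,1]$.*

*(ii) There is a $\Delta$, depending only on $n$, such that $R_T(\pi_\Delta)\le\dfrac{\Lambda+C}{L}\,R_T^*$ for every $T\in[0,n)$.*

*(iii) Consequently,*

$$\rho(n)=\frac32-\frac32\,\frac{\log\log n}{\log n}+O\!\left(\frac1{\log n}\right).$$

*Proof.* (i) Theorem 2 with $\Delta=L$ gives $R_{n/2}^*\le C\sqrt n$. Apply Corollary 1 with $T=n/2$ and $Y=CB\sqrt n$.

(ii) Take $\Delta=L/2-\frac32\log L+c_0$, where $c_0\ge0$. For large $n$, $\Delta\ge L/4$, and so

$$T2^{-\Delta}\Delta^{-3/2}\le8\cdot2^{-c_0}\,T/\sqrt n\le8\cdot2^{-c_0}\sqrt T .$$

Fix $c_0$ as a sufficiently large absolute constant. The terms $T^{2/5}$ and $\log(1+T)$ are bounded by an arbitrarily small multiple of $\sqrt T$ plus a constant. Since $q_T\ge7/8$, Theorem 2 and Lemma 2 give, for all $T<n$,

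$$R_T(\pi_\Delta)\le\Lambda+C+2.05\,q_T\sqrt T,\qquad R_T^*\ge L-C+1.4\,q_T\sqrt T .$$

Therefore

$$\frac{R_T(\pi_\Delta)}{R_T^*}\le\max\left\{\frac{\Lambda+C}{L-C},\ \frac{2.05}{1.4}\right\}.$$

The second entry is less than 1.47. The first equals $\Lambda/L+O(1/L)$ and tends to $3/2$, so it is the larger for large $n$.

(iii) The upper bound is (ii). For the lower bound, only policies with worst-case ratio at most 2 need be considered. By (i), these have $R_0(\pi)/R_0^*\ge(\Lambda-C)/(L+C)$. $\square$

The two bounds also agree when protection is wanted only up to a given width, or when a larger regret is tolerated there.

**COROLLARY 2.** *Fix $a\in[1/2,1)$. Let $T_0\in[0,1]$, and let $\bar T<n$ be sufficiently large in terms of $a$. Among policies with $R_T(\pi)\le\log n+3\bar T^a$ for all $T\le\bar T$, the infimum of $R_{T_0}(\pi)$ is*

$$\log n+(1-a)\log\bar T-\tfrac32\log\log\bar T+O(1),$$

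*where the bound on the last term depends only on $a$.*

*Proof.* The lower bound is Corollary 1 with $T=\bar T$ and $Y=3\bar T^a$. For the upper bound, use $\pi_\Delta$ with

$$\Delta=(1-a)\log\bar T-\tfrac32\log\log\bar T+c_0.$$

If $c_0$ is large enough in terms of $a$, the term $CT2^{-\Delta}\Delta^{-3/2}$ in Theorem 2 is at most $\bar T^a/2$ for all $T\le\bar T$. The constraint then holds for large $\bar T$, and $R_{T_0}(\pi_\Delta)\le\log n+\Delta+C$. $\square$

In the original units, the results for large $ks_0$ are as follows:

1. If $T$ is known and $kT\le1$, the optimal regret is $\log(ks_0)+O(1)$.
2. A policy whose regret is within a fixed factor of optimal at $T=s_0/2$ has regret at least $\frac32\log\big(ks_0/\log ks_0\big)-O(1)$ at every width with $kT\le1$.
3. One deterministic policy attains this bound to within an additive constant, and has at most $3/2$ times the optimal regret at every $T<s_0$.

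## DISCUSSION

The extra cost falls on every width with $kT\le1$. This range includes the case $2kT<1$ which Willman identified as the one of practical interest. His bisection policy, set for such a width, has regret $\log n+O(1)$ there. If the true width $T$ is large, Theorem 1 shows that its regret is at least of order $T/(\log T)^{3/2}$, whereas $\log n+O(\sqrt T)$ is attainable. The same is true of every policy which is optimal to within an additive constant at a narrow width.

The conclusion can also be stated in terms of the return itself. By Theorem 3(i) with $B=2$ and Lemma 2, every policy falls short of the optimal expected return by at least $\frac12\log n-\frac32\log\log n-C$, either at $T=0$ or at $T=n/2$. The effect does not come from the dependence of Willman's prior on $T$. The uniform prior on $[0,n]$ has the three properties used, with $q_T=1$, so all the results hold for it as well.

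The results are proved only for linear gain and independent rectangular errors. They are asymptotic, and the constants in the analysis of $\pi_\Delta$ are large. Two quantities are left undetermined. One is the exact order of the worst-case additive loss, for which only the lower bound above is given. The other is the coefficient of $q_T\sqrt T$ in $R_T^*$, which is placed only between $\sqrt2$ and $2$. That coefficient was not needed to find $\rho(n)$, because $2/\sqrt2<3/2$.
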